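\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Counting Proof for the Deterministic Y-Channel with Common and Private Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three users exchange private and common messages through a relay over reciprocal, full-duplex linear deterministic links. Ibrahim, Nafie and Mohasseb gave an outer bound for this network, and a greedy scheme for the integral rate tuples that satisfy the bound and one extra condition. We give a short, self-contained proof of their result. Once opposite private bits have been paired, each user lists its remaining bits, and bits in the same position of the three lists are coded together. Six counts then show that the relay has enough levels, with no division into cases according to which rates vanish. Together with one new outer bound, the same counts give the whole capacity region of this network.
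\end{abstract}

\section{Introduction}
Network information theory asks at which rates several terminals can communicate reliably at the same time \cite{cover}. Exact answers for wireless networks are rare. The linear deterministic model of \cite{adt} makes the question more tractable by replacing each link with a number of noiseless bit levels, on which simultaneous transmissions add modulo two.

The authors of \cite{multipair} used this model to find the capacity region of the multi-pair bidirectional relay network. The authors of \cite{genie} introduced the single-sided genie, which improves on the cut-set bound. Chaaban and Sezgin \cite{cs} found the capacity region of the deterministic Y-channel with private messages by combining bidirectional, cyclic and unidirectional transmission. Ibrahim, Nafie and Mohasseb \cite{inm} added a common message at each user and proposed the Gain Ordering Scheme (GOS). Their main result is that the GOS achieves every integral tuple that satisfies their outer bound and one extra condition. Their proof, the only one we know of, recomputes the residual rates and levels after each stage. It distinguishes eight patterns of vanishing private rates and three of vanishing common rates, and works through one combination.

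In this paper, we prove that result for all patterns at once. The simplification has two sources. First, we describe the four intermediate scenarios of the GOS by a single rule on three lists. Second, we assign levels only after all coded bits have been formed. The levels available to the users are nested, so three counts suffice in the uplink and three in the downlink, and no residual network is needed. We also find the inequality that replaces the extra condition in the exact capacity region, a question left open in \cite{inm}.

The coding operations and their order come from \cite{cs,inm}. Letting every user recover all the data from pairwise sums is also the idea of functional-decode-forward \cite{ojk}. Our proof of the known outer bound is the genie argument of \cite{genie,cs}. The new bound uses a submodularity step of a kind familiar from index coding \cite{bkl,mcj}.

Section~\ref{model} gives the model and the statements. Section~\ref{ach} proves the achievability result of \cite{inm}, and Section~\ref{upper} proves the outer bounds. Section~\ref{disc} completes the capacity region and gives examples, and Section~\ref{conc} concludes.

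\section{System Model}\label{model}
Three users communicate only through a relay, and all nodes are full duplex. The link between user $i$ and the relay has $n_i$ levels in each direction, with the users labeled so that
\begin{equation}
n_1\ge n_2\ge n_3 .
\end{equation}
We number the levels as in \cite{cs,inm}. In each time slot, user $i$ places one bit on each of the uplink levels $1,\dots,n_i$, and the relay receives the modulo-two sum on each level. The relay transmits on $n_1$ downlink levels, of which user $i$ hears levels $1,\dots,n_i$.

Whenever $i,j,k$ appear together, they denote distinct users. User $i$ holds $W_i=(W_{ij},W_{ik},W_{ic})$, consisting of a private message for each other user and a common message for both. Their rates are $R_{ij},R_{ik},R_{ic}$. The nine messages are independent and uniform. User $i$ wants $M_i=(W_{ji},W_{ki},W_{jc},W_{kc})$, whose total rate is
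\[
D_i=R_{ji}+R_{ki}+R_{jc}+R_{kc}.
\]
The input of a node is a function of its own messages, if any, and its past outputs. After $N$ slots, user $i$ decodes $M_i$ from $W_i$ and its output sequence $Y_i$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing error probability.

The next two statements are Theorem~1 and Lemma~1 of \cite{inm}, with the eight inequalities of the outer bound written in terms of the $D_i$. The lemma is the main result of that paper.

\begin{theorem}\label{outer}
Every tuple in $\mathcal C$ satisfies
\begin{align}
D_3&\le n_3,\label{b1}\\
R_{31}+R_{32}+R_{3c}&\le n_3,\label{b2}\\
D_1+\max\{R_{23},R_{32}\}&\le n_2,\label{b3}\\
\max\{D_3+R_{12},\,D_2+R_{13}\}&\le n_2,\label{b4}\\
\max\{D_3+R_{21},\,D_2+R_{31}\}&\le n_1.\label{b5}
\end{align}
\end{theorem}

\begin{lemma}\label{main}
Every nonnegative integral tuple that satisfies \eqref{b1}--\eqref{b5} and
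\begin{equation}\label{extra}
\min\{D_3+R_{21},\,D_2+R_{31}\}\le n_2
\end{equation}
is achieved by the GOS, as specified in Section~\ref{ach}. The bits are delivered without error in one uplink slot and one downlink slot, and the relay only permutes its levels.
\end{lemma}

Since the nodes are full duplex, $N-1$ such rounds fit into $N$ slots, so these tuples belong to $\mathcal C$. Our proof also leads to the following extension.

\begin{theorem}\label{cap}
The region $\mathcal C$ consists of the nonnegative tuples that satisfy \eqref{b1}--\eqref{b5} and
\begin{equation}\label{new}
(D_3+R_{21})+(D_2+R_{31})\le n_1+n_2 .
\end{equation}
\end{theorem}

\section{Achievability}\label{ach}
Fix an integral tuple satisfying \eqref{b1}--\eqref{b5}, and regard each message as a string of as many bits as its rate. A \emph{packet} is either one message bit or the sum of two bits of different users. We first form the packets, using the three strategies of the GOS, and then give each packet one uplink level and one downlink level.

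\subsection{Maximum Gain Strategy}
For each two users $i$ and $j$, pair $a_{ij}=\min\{R_{ij},R_{ji}\}$ bits of $W_{ij}$ with as many bits of $W_{ji}$. The sum of each pair is a packet, from which either owner recovers the other's bit. This gives $a=a_{12}+a_{13}+a_{23}$ packets.

Each user $i$ now writes its $L_i$ unpaired bits in a list, with the common bits first and \emph{the private bits for user 1 last}. For $j=2,3$, let $\ell_j$ be the length of list $j$ without its private bits for user 1. Thus
\begin{gather*}
L_i=R_{ij}+R_{ik}+R_{ic}-a_{ij}-a_{ik},\\
\ell_2=R_{2c}+R_{23}-a_{23},\qquad \ell_3=R_{3c}+R_{32}-a_{23}.
\end{gather*}
Substitution gives
\begin{equation}\label{id}
a+L_j+L_k=D_i+\max\{R_{jk},R_{kj}\},
\end{equation}
as well as $a+L_1+\ell_2=D_3+R_{12}$ and $a+L_1+\ell_3=D_2+R_{13}$. Hence \eqref{b3}--\eqref{b5} imply, for $j=2,3$,
\begin{align}
a+L_2+L_3&\le n_2,\label{c1}\\
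a+L_1+\ell_j&\le n_2,\label{c2}\\
a+L_1+L_j&\le n_1.\label{c3}
\end{align}

\subsection{Intermediate Gain Strategy}
Fix an integer $t$ with $0\le t\le\min_i L_i$. The GOS takes $t=\min_i L_i$. For each of the first $t$ positions, let $x_1,x_2,x_3$ be the bits in that position of the three lists. This triple gives the two packets
\[
x_1\oplus x_2\quad\text{and}\quad
\begin{cases}
x_3\oplus x_2&\text{if user 3 wants }x_2,\\
x_3\oplus x_1&\text{otherwise.}
\end{cases}
\]
Any user who hears both packets recovers the whole triple from its own bit. If user 3 wants just one of $x_1,x_2$, it needs only the second packet.

\subsection{Minimum Gain Strategy}
Each bit beyond position $t$ is a packet by itself, called a \emph{single}. A triple puts three bits into two packets, so the total number of packets is
\[
P=a+L_1+L_2+L_3-t.
\]
The singles from $W_{21}$ and $W_{31}$ matter only to user 1. Call all other packets \emph{shared}. Deleting those singles shortens list $j\in\{2,3\}$ to length $\lambda_j=\max\{t,\ell_j\}$, so the number of shared packets is
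\[
Q=a+L_1+\lambda_2+\lambda_3-t.
\]

\subsection{Level Assignment}
We claim that all messages can be delivered whenever
\begin{equation}\label{fit}
P\le n_1\quad\text{and}\quad Q\le n_2 .
\end{equation}

\emph{Uplink.} Fill levels $1,\dots,P$ first with the packets containing a bit of user 3, then with the other packets containing a bit of user 2, and last with the $L_1-t$ singles of user 1. Each bit of user 3 lies in exactly one packet, so the first group ends by level $n_3$, by \eqref{b2}. The second ends at level $P-(L_1-t)=a+L_2+L_3\le n_2$, by \eqref{c1}. The third ends at level $P\le n_1$. Every user can therefore place its bits on the levels of the packets containing them, with zeros elsewhere, and the relay receives all the packets.

\emph{Downlink.} User 3 needs exactly one packet per bit that it wants, whether from a pair, a triple or a single. These $D_3$ packets are shared. The relay sends them first, then the other shared packets, and then the rest. By \eqref{b1}, user 3 hears all that it needs. By \eqref{fit}, user 2 hears all shared packets and user 1 hears all packets. So every user decodes, which proves the claim.

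\begin{IEEEproof}[Proof of Lemma~\ref{main}]
Take $t=\min_i L_i$. Then $P$ is $a$ plus two of the three lengths $L_i$, so $P\le n_1$ by \eqref{c1} and \eqref{c3}.

By \eqref{b4}, \eqref{extra} and \eqref{id}, we have $a+L_1+L_j\le n_2$ for some $j\in\{2,3\}$. Therefore
\begin{equation}\label{c4}
a+L_1+t\le n_2 .
\end{equation}
Since $t\le\lambda_j\le L_j$, the least of $L_1,\lambda_2,\lambda_3$ is again $t$. So $Q$ equals either $a+\lambda_2+\lambda_3$, or $a+L_1+\lambda_j$ for some $j\in\{2,3\}$. The former is at most $n_2$ by \eqref{c1}, and the latter by \eqref{c2} and \eqref{c4}. Thus \eqref{fit} holds.
\end{IEEEproof}

\section{Upper Bounds for Common Messages}\label{upper}
Consider a sequence of codes with vanishing error probability. Note that $Y_3$ is part of $Y_2$, which is part of $Y_1$.

\subsection{Cut-Set and Single-Sided Genie Bounds}
\begin{IEEEproof}[Proof of Theorem~\ref{outer}]
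By Fano's inequality \cite{cover}, if some messages can be decoded with vanishing error from the other messages and $Nm$ further bits, then their total rate is at most $m$. Applied to the decoder of user 3, this gives \eqref{b1}.

Suppose we know $W_i$, $W_{jk}$, $Y_i$ and $Y_j$. The decoder of user $i$ returns $M_i$. We then know all of $W_j$, so the decoder of user $j$ returns $W_{kj}$. Hence $D_i+R_{kj}\le\max\{n_i,n_j\}$. Taking $i=2,3$ gives \eqref{b4} and \eqref{b5}.

Next, $W_1$ and the $Nn_2$ bits received on uplink levels $1,\dots,n_2$ determine everything the relay receives. This follows by induction on time: only user 1 reaches the higher levels, and its input is determined by $W_1$ and what the relay received earlier. These data therefore determine $Y_1,Y_2,Y_3$, and the two decoding steps above, with $i=1$, give \eqref{b3}. In the same way, $W_1$, $W_2$ and the $Nn_3$ bits on uplink levels $1,\dots,n_3$ determine $Y_1$ and $Y_2$. The decoders of users 1 and 2 then return $W_3$, which gives \eqref{b2}.
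\end{IEEEproof}

\subsection{A Bound Using All Three Decoders}
\begin{IEEEproof}[Proof of the converse in Theorem~\ref{cap}]
It remains to prove \eqref{new}. Put $U=W_{21}$ and $V=W_{31}$, and let $Z$ denote the other seven messages. Fano's inequality at user 2 gives
\[
ND_2\le I(M_2;Y_2\mid W_2,W_{13})+o(N).
\]
The messages in $(M_2,W_2,W_{13})$ are exactly those in $(Z,U)$, so
\begin{equation}\label{e1}
ND_2+H(Y_2\mid Z,U)\le Nn_2+o(N).
\end{equation}
User 3 can also decode from $Y_2$. Conditioning on $(W_3,W_{12})$ instead, we get
\begin{equation}\label{e2}
ND_3+H(Y_2\mid Z,V)\le Nn_2+o(N).
\end{equation}
User 1 decodes $(U,V)$ from $(Z,Y_1)$, and $Y_1$ has $N(n_1-n_2)$ bits outside $Y_2$. Thus
\begin{equation}\label{e3}
N(R_{21}+R_{31})\le H(Y_2\mid Z)+N(n_1-n_2)+o(N).
\end{equation}
Finally, independence of $U,V,Z$ gives $I(U;Y_2\mid Z)\le I(U;Y_2\mid Z,V)\le H(Y_2\mid Z,V)$, that is,
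\begin{equation}\label{e4}
H(Y_2\mid Z)\le H(Y_2\mid Z,U)+H(Y_2\mid Z,V).
\end{equation}
When \eqref{e1}--\eqref{e4} are added, the entropies cancel. Dividing by $N$ and letting $N\to\infty$ yields \eqref{new}.
\end{IEEEproof}

\section{Discussion}\label{disc}
Because common bits head the lists, the triples of Section~\ref{ach} come in order of decreasing number of common bits: three, two, one, none. These are the four intermediate scenarios of \cite{inm}, in the order prescribed there. In the case worked out in \cite{inm}, our rule forms the same packets. In the omitted cases, it fixes the choices that were left unspecified. The assignment of packets to levels is the one given in Section~\ref{ach}.

The extra condition entered only through \eqref{c4}. When \eqref{c4} fails, it is enough to form fewer triples.

\begin{IEEEproof}[Proof of achievability in Theorem~\ref{cap}]
First let the tuple be integral. If $t=\min_iL_i$ satisfies \eqref{c4}, the proof of Lemma~\ref{main} applies. Otherwise take $t=n_2-a-L_1<\min_iL_i$. By \eqref{c2}, $t\ge\ell_j\ge0$ for $j=2,3$. Hence $\lambda_2=\lambda_3=t$ and $Q=n_2$. Moreover,
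\[
P=(a+L_1+L_2)+(a+L_1+L_3)-n_2 .
\]
Both parentheses exceed $n_2$, so by \eqref{b4} and \eqref{id} they equal $D_3+R_{21}$ and $D_2+R_{31}$, respectively. Now \eqref{new} gives $P\le n_1$, and \eqref{fit} holds.

As in \cite{multipair,cs}, a block of $K$ slots acts as one slot of the network with $(Kn_1,Kn_2,Kn_3)$ levels. This gives all rational tuples in the region. Every other tuple in it is a limit of rational ones from below, and $\mathcal C$ is closed.
\end{IEEEproof}

We close with three examples, writing
\[
\mathbf R=(R_{12},R_{13},R_{1c},R_{21},R_{23},R_{2c},R_{31},R_{32},R_{3c}).
\]
The first two are those of \cite{inm}, where $(n_1,n_2,n_3)=(6,5,4)$.

\emph{Example 1:} For $\mathbf R=(1,1,1,1,0,2,0,0,2)$ there is one pair, $(z_{12},z_{21})$. The lists are $(z_{1c},z_{13})$, $(z_{2c},z'_{2c})$ and $(z_{3c},z'_{3c})$, so $t=2$. The packets
\begin{gather*}
z_{3c}\oplus z_{2c},\quad z'_{3c}\oplus z'_{2c},\quad z_{1c}\oplus z_{2c},\\
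z_{13}\oplus z'_{2c},\quad z_{12}\oplus z_{21}
\end{gather*}
can occupy levels $1,\dots,5$ in this order in both directions.

\emph{Example 2:} The tuple $\mathbf R=(1,0,4,2,0,0,1,0,0)$ satisfies \eqref{b1}--\eqref{b5}, but the left side of \eqref{new} is $12>11$. So no code achieves it, which confirms the assertion made about this tuple in \cite{inm}.

\emph{Example 3:} Let $(n_1,n_2,n_3)=(4,2,2)$ and $\mathbf R=(0,0,2,1,0,0,1,0,0)$. Both terms in \eqref{extra} equal $3>n_2$, yet $t=0$ works. The private bits use uplink levels $1,2$ and downlink levels $3,4$, and the common bits do the opposite. Thus \eqref{extra} is not necessary in general, contrary to the expectation expressed in the conclusions of \cite{inm}.

\section{Conclusions}\label{conc}
Once the unpaired bits are arranged in three lists, the Gain Ordering Scheme can be verified by counting packets. This proves the achievability result of \cite{inm} for all rate patterns in one argument. Limiting the number of triples and adding the bound \eqref{new} gives the capacity region of the reciprocal, full-duplex linear deterministic Y-channel with common and private messages.

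\begin{thebibliography}{9}
\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{adt}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~1872--1905, 2011.

\bibitem{multipair}
A.~S. Avestimehr, M.~A. Khajehnejad, A.~Sezgin, and B.~Hassibi, ``Capacity region of the deterministic multi-pair bi-directional relay network,'' in \emph{Proc. IEEE ITW}, 2009, pp.~57--61.

\bibitem{genie}
M.~Mokhtar, Y.~Mohasseb, M.~Nafie, and H.~El~Gamal, ``On the deterministic multicast capacity of bidirectional relay networks,'' in \emph{Proc. IEEE ITW}, 2010, pp.~1--5.

\bibitem{cs}
A.~Chaaban and A.~Sezgin, ``The capacity region of the linear shift deterministic Y-channel,'' in \emph{Proc. IEEE ISIT}, 2011, pp.~2457--2461; arXiv:1106.3402.

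\bibitem{inm}
M.~S. Ibrahim, M.~Nafie, and Y.~Mohasseb, ``On the capacity region of the deterministic Y-channel with common and private messages,'' arXiv:1801.04352, 2018.

\bibitem{ojk}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp.~3016--3031, 2011.

\bibitem{bkl}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.

\bibitem{mcj}
H.~Maleki, V.~R. Cadambe, and S.~A. Jafar, ``Index coding---An interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.
\end{thebibliography}

\end{document}
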